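# Intersections of Three Half Spaces Which Repel an Online Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we construct examples which limit the scope of the gradient descent scheme of Blackmore, Williamson and Mareels for learning an intersection of half spaces. The scheme fits a sum of $m$ exponentials of sharpness $p$. Our main example is an intersection of three half spaces in an isotropic convex body in $\mathbb R^n$. Suppose that $p$ is large, $m\le e^{p/5000}$, the initial normals are Gaussian of scale at least $2/p$, and the stepsize and boundary sensitivity parameter are small. In high dimension, with high probability, the estimate then comes to accept almost the whole sample space, and on well distributed input sequences it never recovers. For suitable $p$ and initial scale this holds with as many as $e^{c\sqrt n}$ exponentials. The cause is that the target has the same centroid as the sample space, and a larger variance in every relevant direction. We prove that this is impossible for two half spaces in a convex body. Two half planes in a square nevertheless produce a non-global local minimum.

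**Keywords:** Online learning; intersection of half spaces; local minima; overparametrization; convex body.

**AMS Subject Classification:** 68T05, 52A20

## 1 Introduction

Blackmore, Williamson and Mareels [3] analysed an online gradient descent algorithm for nonlinearly parametrized decision regions. Their principal application is learning an intersection of half spaces from examples alone, and they report successful experiments with up to ten half spaces in ten dimensions. Their guarantee for generic initial estimates is conditional. It requires that an averaged cost has local minima only at the true parameters, which is their assumption *C3*. The assumption is discussed further in [4], but we know of no proof or counterexample for this application.

It is natural to hope that *C3* holds when the sample space is convex. Failing that, one might hope to avoid the local minima by starting at random, or by giving the learner more half spaces than it needs. We show that all of these hopes can fail.

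Non-global local minima are known in related regression problems. Safran and Shamir [10] found them in rectifier networks with Gaussian inputs. Recently Zimmermann, Grillo, Balakin and Loho [14] found a target with three neurons for which they persist at every width. These theorems do not say that a random initial estimate is likely to be trapped. Yehudai and Shamir [13] do obtain failure with high probability for a single neuron, but with an adversarial input distribution, and they prove positive results for well spread inputs. Lower bounds of another kind [7, 11] use targets which are nearly uncorrelated with the statistics available to the learner.

Our construction rests on a fact from convex geometry. Restricting a Gaussian distribution to a convex set cannot increase the variance in any direction, a property which Vempala [12] used to learn convex regions. Uniform distributions behave differently. Rademacher [9] showed that in three or more dimensions a convex subset of a convex body can have the larger covariance determinant. We adapt his construction, and show that such a subset can push the learner away from the directions on which the labels depend. The practice of studying high dimensional gradient descent through the leading term near an uninformative set is taken from work such as [2].

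To our knowledge, the following results are new.

- For a fixed intersection of three half spaces in an isotropic convex body, the algorithm fails from all but an exponentially small proportion of Gaussian initial estimates. This holds for large sharpness and high dimension, and it allows exponentially many extra half spaces (theorem 5.4 and corollary 5.5).
- In that example the negative points form a small fixed proportion of the sample space, and almost all of them are misclassified. With $O(\log(1/\eta))$ half spaces, a proportion $1-\eta$ of the whole sample space is misclassified (remark 5.2).
- In a convex sample space, three is the least number of half spaces for which this mechanism operates (theorems 4.3 and 6.1).
- Assumption *C3* is already false for two half planes in a square, the setting of the experiments plotted in [3] (theorem 7.1).

Section 2 collects notation, and section 3 describes the algorithm. The decision regions are constructed in section 4. Section 5 contains the main result, which is proved by finding an invariant set for an averaged differential equation. Section 6 examines its assumptions, section 7 treats the square, and section 8 lists some open questions. Two technical proofs are deferred to the appendix.

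## 2 Notation and Known Results

The Euclidean norm is written $|\cdot|$, and symmetric matrices are ordered by positive semi-definiteness. All sample spaces and decision regions are bounded and have boundaries of zero volume. For such a set $Y$, $\mathbb I_Y$ is its indicator function and $\mathbb E_Y$ is the mean under the uniform distribution on $Y$. We call $Y$ *isotropic* if $\mathbb E_Yx=0$ and $\mathbb E_Yxx^\top=I$.

**Definition 2.1** *A sequence $(x_k)$ in $X$ is a* uniform covering *if, for each Riemann integrable $\phi$,*
$$\frac1M\sum_{k=j}^{j+M-1}\phi(x_k)\to\mathbb E_X\phi\qquad\text{as }M\to\infty,\text{ uniformly in }j.$$

Such sequences are also called well distributed. One is obtained by taking a Kronecker sequence in a cube containing $X$ and deleting the terms outside $X$ [8].

We use the following facts without proof.

**Lemma 2.2 (Brascamp and Lieb [5])** *A probability density $e^{-V}$ on an interval, with $V''\ge1/2$, has variance at most $2$.*

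**Lemma 2.3** *A nonconstant affine function of a uniform point in a convex body has a log-concave density* [5]. *A nonnegative random variable with a log-concave density has variance at most the square of its mean* [1].

We also need a standard form of averaging, which is proved in the appendix for completeness.

**Lemma 2.4** *Let $\Theta(w,x)$ be Riemann integrable in $x$. On each bounded set of $w$, let it be bounded and Lipschitz in $w$, uniformly in $x$. Let $\Omega'\subset\Omega$ be compact and let $T>0$. Suppose that every solution of $\dot w=\mathbb E_X\Theta(w,x)$ which starts in $\Omega$ remains in $\Omega$, and lies in the interior of $\Omega'$ for $t\ge T$. Consider*
$$w_{k+1}=w_k+\nu\Theta(w_k,x_k),\qquad w_0\in\Omega .$$

1. *For each uniform covering and all sufficiently small $\nu$, $w_k\in\Omega'$ for all $k\ge T/\nu$.*
2. *There is $\gamma>0$ such that, for independent uniform inputs and all sufficiently small $\nu$, with probability at least $1-e^{-\gamma/\nu}$ we have $w_k\in\Omega'$ for $T/\nu\le k\le e^{\gamma/\nu}$.*

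*The bounds on $\nu$ do not depend on $w_0$.*

## 3 The Algorithm and its Averaged Equation

Let $X\subset\mathbb R^n$ be the sample space and $\Sigma\subset X$ the true decision region. The label $y(x)$ is $1$ on $\Sigma$ and $-1$ elsewhere. The parameter $a=(a^1,\dots,a^m)$ consists of $m$ normals in $\mathbb R^n$. Following [3, section 8], put
$$f_p(a,x)=1-\sum_{i=1}^m e^{-p(a^i\cdot x+1)},\qquad \Sigma(a)=\{x\in X: f_p(a,x)>0\}. \tag{1}$$
As the sharpness $p$ increases, $\Sigma(a)$ fills the intersection of the half spaces $a^i\cdot x+1>0$.

**Algorithm 3.1 ([3])** *Given a stepsize $\mu>0$, a boundary sensitivity parameter $\varepsilon>0$ and an initial estimate $a_0$, iterate*
$$a_{k+1}=a_k-\mu\frac{\partial f_p}{\partial a}(a_k,x_k)\left(\frac2\pi\arctan\frac{f_p(a_k,x_k)}{\varepsilon}-y(x_k)\right). \tag{2}$$

On average this descends the cost
$$J_\varepsilon(a)=\mathbb E_X\big[G_\varepsilon(f_p)-yf_p\big],\qquad G_\varepsilon(t)=\frac2\pi\int_0^t\arctan\frac s\varepsilon\,ds. \tag{3}$$
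We define $J_0$ by taking $G_0(t)=|t|$. The cost used in [3] differs from (3) only in that the label is also smoothed by the arctangent.

It is convenient to put $w^i=-pa^i$ and
$$H=\log\sum_{i=1}^me^{w^i\cdot x},\qquad \chi(h)=\frac12+\frac1\pi\arctan\frac{1-e^{h-p}}{\varepsilon}. \tag{4}$$
With $\nu=2\mu p^2e^{-p}$, equation (2) becomes
$$w^i_{k+1}=w^i_k+\nu\big(\chi(H)-\mathbb I_\Sigma(x_k)\big)e^{w_k^i\cdot x_k}x_k. \tag{5}$$
The averaged equation is
$$\dot w^i=\mathbb E_X\big[(\chi(H)-\mathbb I_\Sigma)\,e^{w^i\cdot x}x\big], \tag{6}$$
which is gradient descent on a positive multiple of $J_\varepsilon$.

**Remark 3.1.** The function $\chi$ is close to a step of height $\bar\chi=1-\frac1\pi\arctan\varepsilon$. For $\varepsilon\le1$,
$$\big|\chi(h)-\bar\chi\,\mathbb I_{\{h<p\}}\big|\le2e^{-|h-p|},\qquad|\chi'(h)|\le\frac2\varepsilon e^{-|h-p|}. \tag{7}$$
To see this, put $t=e^{h-p}$, so that $|\chi'|=\varepsilon t/(\pi(\varepsilon^2+(1-t)^2))$. Both bounds are immediate when $1/2\le t\le2$. Otherwise $(1-t)^2\ge\max(1,t^2)/4$, so $|\chi'|\le2e^{-|h-p|}$. Integrating this from $\pm\infty$ gives the first bound. ∎

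Informally, our aim is to prove the following.

**Proposition 3.2** *There is an intersection of three half spaces in a convex sample space for which, when the sharpness and dimension are large and $\mu,\varepsilon$ are small, algorithm 3.1 with a typical initial estimate learns to accept almost every point.*

The precise statement is theorem 5.4.

## 4 The Decision Regions

Throughout, $Q\subset\mathbb R^l$ is compact and isotropic, and
$$K=\{\xi\in Q:\ b^j\cdot\xi+1>0,\ j=1,\dots,m^*\}.$$
We write
$$\alpha=\frac{\operatorname{vol}K}{\operatorname{vol}Q},\qquad\bar\xi=\mathbb E_K\xi,\qquad\Gamma=\mathbb E_K\xi\xi^\top,$$
and assume that $0<\alpha<1$.

**Definition 4.1** *The pair $(Q,K)$ is* repelling *if $\bar\xi=0$ and $\Gamma\ge(1+\delta)I$ for some $\delta>0$.*

**Theorem 4.2** *There is a repelling pair in which $Q$ is a convex polytope in $\mathbb R^3$ and $m^*=3$.*

The device of raising a boundary point to a vertex and then cutting off its tip is Rademacher's [9]. We use three such points, placed so that the centroid is preserved and every variance increases.

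**Proof** Work in the affine space $t_0+t_1+t_2+t_3=1$, and let $\Delta$ be the tetrahedron on which all $t_i\ge0$. Its centroid is $o=(\frac14,\frac14,\frac14,\frac14)$. Each coordinate has variance $3/80$, and distinct coordinates have covariance $-1/80$. Hence the covariance of $\Delta$, as an operator on the three dimensional direction space, is $I/20$.

Let $h>0$ be small and $0\le\lambda\le1/2$. For $j=1,2,3$, let $P_j$ be the point with $t_0=\lambda$, $t_j=-h$, and the other two coordinates equal to $(1-\lambda+h)/2$. Put
$$Q=\operatorname{conv}(\Delta,P_1,P_2,P_3),\qquad K=\{t\in Q:\ t_j>-h+h^2,\ j=1,2,3\},\qquad D=Q\setminus K.$$

Of the seven points which generate $Q$, only $P_j$ has $t_j<0$. A convex combination with $t_j\le-h+h^2$ therefore gives $P_j$ weight at least $1-h$. Thus $D$ consists of three disjoint congruent caps of positive volume, the $j$th lying within $O(h)$ of $P_j$.

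By symmetry, the centroids of $Q$ and $D$ lie on the line $t_1=t_2=t_3$. The difference $\mathbb E_Dt_0-\mathbb E_Qt_0$ is continuous in $\lambda$, and tends uniformly to $\lambda-1/4$ as $h\to0$. We can therefore choose $\lambda=\lambda(h)\to1/4$ so that it vanishes. Then $Q$, $D$ and $K$ have the same centroid.

As $h\to0$, the vectors $P_j-o$ tend to $(0,-\frac14,\frac18,\frac18)$ and its permutations in the last three coordinates. These limits have squared length $3/32$ and form an equilateral triangle centred at zero. So the eigenvalues of $\operatorname{Cov}D$ tend to $3/64$, $3/64$ and $0$, while $\operatorname{Cov}Q\to I/20$. Since $3/64<1/20$, the matrix
$$\operatorname{Cov}K-\operatorname{Cov}Q=\frac{1-\alpha}{\alpha}\,(\operatorname{Cov}Q-\operatorname{Cov}D)$$
is positive definite for small $h$.

Fix such an $h$, and apply an affine map which makes $Q$ isotropic. The origin is now the centroid of $K$, so each of the three half spaces has the form $b^j\cdot\xi+1>0$. ∎

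Two half spaces do not suffice, whatever the dimension of $Q$.

**Theorem 4.3** *If $Q$ is convex, $m^*\le2$ and $\bar\xi=0$, then there is a unit vector $\theta$ with $\theta^\top\Gamma\theta<1$.*

**Proof** Put $Y_j=b^j\cdot\xi+1$, taking $b^2=b^1$ if $m^*=1$. On $K$, each $Y_j$ is positive and has mean $1$. By lemma 2.3 its variance is at most $1$, so $\mathbb E_K(Y_1-Y_2)^2\le4$.

The set $D=Q\setminus K$ also has centroid zero, and $\min(Y_1,Y_2)<0$ almost everywhere on $D$. Hence
$$\mathbb E_D|Y_1-Y_2|=2-2\,\mathbb E_D\min(Y_1,Y_2)>2,$$
and so $\mathbb E_D(Y_1-Y_2)^2>4$. It follows that $b^1\ne b^2$, and that $((b^1-b^2)\cdot\xi)^2$ has a smaller mean on $K$ than on $Q$. Take $\theta$ parallel to $b^1-b^2$. ∎

## 5 Analysis of the Algorithm

### 5.1 The Averaged Equation

We now add coordinates on which the label does not depend. Let $n>l$ and $N=n-l+2$, and let $B$ be the centred ball of radius $\sqrt N$ in $\mathbb R^{n-l}$. The sample space is
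$$X=Q\times B.$$
It is isotropic, and it is convex if $Q$ is. We make three assumptions.

*A1.* $\Sigma=K'\times B$, where $K'\subset Q$ and $\operatorname{vol}(K'\triangle K)\le p^{-3/4}\operatorname{vol}Q$.

*A2.* $m\le e^{p/5000}$.

*A3.* $0<\varepsilon\le1-\alpha$.

Assumption *A3* implies that $\bar\chi-\alpha\ge(1-\alpha)/2$. In this section the positive constants $c$, $C$, $p_0$, and those implied by $O(\cdot)$, depend only on $Q$ and $K$. They may change from line to line.

**Remark 5.1.** Assumption *A1* allows the exact intersection $K\times B$. When $m\ge m^*$ it also allows a target which the learner can represent exactly. Let $a^*$ consist of the normals $(b^j,0)$ and $m-m^*$ zero vectors. For large $p$, *A2* gives $me^{-p}\le1/2$. Hence $\Sigma(a^*)=K'\times B$, where $K'\subset K$ contains all points of $Q$ with $\min_j(b^j\cdot\xi+1)>\log(2m^*)/p$. The volume of $K\setminus K'$ is $O(1/p)$, so *A1* holds for large $p$. ∎

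Write $x=(\xi,z)$ and $w^i=(u^i,v^i)$ according to the two factors of $X$, and put $s_i=|v^i|$. Choose $r$ and $S$ with
$$0<r\le\tfrac1{100},\qquad r\sup_Q|\xi|\le1,\qquad 2\sqrt p\le S\le\sqrt{rN}. \tag{8}$$
Let $\Omega(r,S)$ be the compact set on which, for all $i$ and $j$,
$$1\le s_i\le S,\qquad s_j\le2s_i+2\sqrt p,\qquad|u^i|\le\frac{rs_i}{2\sqrt p},\qquad|u^i|\le r. \tag{9}$$
In this set every normal is almost orthogonal to the true normals. We will show that the set cannot be left.

The factor $e^{v^i\cdot z}$ in (6) tilts the distribution of $z$. Put $L_i=\mathbb E_Be^{v^i\cdot z}\ge1$, and let $\mathbb E_i$ be the mean under the density $e^{v^i\cdot z}/L_i$ relative to the uniform distribution on $B$. With $\zeta=v^i\cdot z/s_i$, define
$$H_0=\log\sum_je^{v^j\cdot z},\qquad\chi_0=\bar\chi\,\mathbb I_{\{H_0<p\}},$$
$$q_i=\mathbb E_i\chi_0,\qquad\eta_i=\mathbb E_i\Big[\Big(1+\frac{|\zeta|}{s_i}\Big)e^{-|H_0-p|}\Big],\qquad\kappa_i=\frac{|\operatorname{Cov}_i(\chi_0,\zeta)|}{s_i}.$$
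The next two lemmas show that, up to small errors, the other normals affect the motion of $u^i$ and $s_i$ only through the number $q_i$.

**Lemma 5.1** *Assume A2, (8), $p\ge p_0$ and $w\in\Omega(r,S)$.*

1. *If $s_i\le\sqrt p/100$, then $\eta_i$, $\kappa_i$ and $\bar\chi-q_i$ are at most $Ce^{-cp}$.*
2. *If $\sqrt p/100\le s_i\le2\sqrt p$, then $\eta_i$ and $\kappa_i$ are at most $Cp^{-1/2}$.*
3. *If $s_i\ge2\sqrt p$, then $\eta_i$, $\kappa_i$ and $q_i$ are at most $Ce^{-cp}$.*
4. *If $s_j\le2\sqrt p$ for all $j$, then $\operatorname{vol}(X\setminus\Sigma(a))\le Ce^{-cp}\operatorname{vol}X$.*

**Proof** This is given in the appendix. ∎

**Lemma 5.2** *Assume A1–A3, (8), $p\ge p_0$ and $w\in\Omega(r,S)$. Put $\rho_i=\min(1,s_i/(2\sqrt p))$. Then equation (6) satisfies*
$$\frac{\dot u^i}{L_i}=-\alpha\bar\xi+(q_iI-\alpha\Gamma)u^i+O\big((r^2+p^{-1/4})\rho_i\big), \tag{10}$$
$$\frac{\dot s_i}{L_is_i}=q_i-\alpha+O(r+p^{-1/2}). \tag{11}$$

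**Proof** From (6),
$$\Big(\frac{\dot u^i}{L_i},\ \frac{\dot s_i}{L_is_i}\Big)=\mathbb E_Q\mathbb E_i\Big[(\chi(H)-\mathbb I_{K'})\,e^{u^i\cdot\xi}\,\Big(\xi,\ \frac\zeta{s_i}\Big)\Big].$$
By (8) and (9), $|H-H_0|\le1$. Considering separately the cases $|H_0-p|\le1$ and $|H_0-p|>1$, we obtain from (7) that
$$|\chi(H)-\chi_0|\le6e^{-|H_0-p|}.$$
Lemma A.1 gives $\mathbb E_i|\zeta|/s_i\le C$ and $\mathbb E_i\zeta/s_i=1+O(r)$. We may therefore replace $\chi(H)$ by $\chi_0$, and $K'$ by $K$, with an error $O(\eta_i+p^{-3/4})$. The means then factorise, and the two components become
$$q_i\,\mathbb E_Q[e^{u^i\cdot\xi}\xi]-\alpha\,\mathbb E_K[e^{u^i\cdot\xi}\xi]=-\alpha\bar\xi+(q_iI-\alpha\Gamma)u^i+O(|u^i|^2)$$
and
$$\frac{\mathbb E_i[\chi_0\zeta]}{s_i}\,\mathbb E_Qe^{u^i\cdot\xi}-\alpha\frac{\mathbb E_i\zeta}{s_i}\,\mathbb E_Ke^{u^i\cdot\xi}=q_i-\alpha+O(r+\kappa_i).$$
Lemma 5.1 now gives (11).

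For (10), note that $|u^i|\le r\rho_i$. Also $\rho_i\ge1/(2\sqrt p)$ in case 1 of lemma 5.1, and $\rho_i\ge1/200$ in cases 2 and 3. In every case $\eta_i+p^{-3/4}\le Cp^{-1/4}\rho_i$. ∎

For a repelling pair, the unknown $q_i$ cancels when we compare the growth rates of $|u^i|$ and $s_i$. What remains is negative, and this is the basis of the next theorem.

**Theorem 5.3** *Let $(Q,K)$ be repelling. There are $r$ and $p_0$, depending only on $(Q,K)$, with the following property. If $p\ge p_0$, A1–A3 hold and $2\sqrt p\le S\le\sqrt{rN}$, then every solution of (6) which starts in $\Omega(r,S)$ remains there. It lies in the interior of $\Omega(r,2\sqrt p)$ for all $t\ge1+S/(\alpha\sqrt p)$.*

**Proof** Put $\tau=\frac14\min(\alpha\delta,\alpha,1-\alpha)$. When $|u^i|=r\rho_i$, equation (10) gives
$$\frac1{L_i}\frac d{dt}\log|u^i|\le q_i-\alpha(1+\delta)+C\Big(r+\frac{p^{-1/4}}r\Big). \tag{12}$$
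Choose first $r$ and then $p_0$ so that the error terms in (11) and (12), and the bounds $Ce^{-cp}$ in lemma 5.1, are all less than $\tau$. Require also that $p_0\ge10^4$ and $\alpha e^{p_0}>8$. Then
$$|\dot s_i|\le2L_is_i\quad\text{for all }i,\qquad\qquad\dot s_j\le-\frac\alpha2L_js_j\quad\text{if }s_j\ge2\sqrt p. \tag{13}$$

We check that whenever equality holds in one of the constraints (9), the motion is strictly inwards.

1. Suppose $s_i=1$. Then $q_i>\bar\chi-\tau$, so $\dot s_i/L_i>(1-\alpha)/2-2\tau\ge0$.

2. Suppose $s_i=S$. Then $\dot s_i<0$ by (13).

3. Suppose $s_j=2s_i+2\sqrt p$. Lemma A.1 gives $\log(L_j/L_i)\ge\int_{s_i}^{s_j}(s/2)\,ds\ge p$. By (13),
$$\dot s_j-2\dot s_i\le L_is_j\big(4-\tfrac\alpha2e^p\big)<0.$$

4. Suppose $|u^i|=rs_i/(2\sqrt p)$. Then $|u^i|=r\rho_i$. Subtracting (11) from (12),
$$\frac1{L_i}\frac d{dt}\log\frac{|u^i|}{s_i}\le-\alpha\delta+2\tau<0.$$

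5. Suppose $|u^i|=r$. Then $s_i\ge2\sqrt p$, so $\rho_i=1$ and $q_i<\tau$. The right side of (12) is at most $2\tau-\alpha<0$.

Thus the solution lies in the interior of $\Omega(r,S)$ for all $t>0$. By (13), $\max_js_j$ decreases at rate at least $\alpha\sqrt p$ while it exceeds $2\sqrt p$. The solution therefore reaches $\Omega(r,2\sqrt p)$ by time $S/(\alpha\sqrt p)$. Applying the first part of the proof with $S=2\sqrt p$ completes the argument. ∎

### 5.2 Random Initial Estimates

It remains to observe that in high dimension a random initial estimate already lies in the invariant set. This gives our main result.

**Theorem 5.4** *Let $(Q,K)$ be repelling. There are positive constants $p_0,c,C$, depending only on $(Q,K)$, such that the following holds. Let $X=Q\times B\subset\mathbb R^n$ and $p\ge p_0$, and assume A1–A3. Let the initial normals be independent Gaussian vectors with mean zero and covariance $\sigma^2I/n$, where $\sigma\ge2/p$. Then there are $T,\gamma>0$ and a set $\Lambda$ of initial estimates, of probability at least*
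$$1-Cm\exp\Big(-\frac{cn}{p+p^2\sigma^2}\Big), \tag{14}$$
*such that algorithm 3.1 with $a_0\in\Lambda$ has these properties.*

*R1. For each uniform covering, all sufficiently small $\mu$ and all $k\ge T/\mu$,*
$$\operatorname{vol}(X\setminus\Sigma(a_k))\le Ce^{-cp}\operatorname{vol}X. \tag{15}$$

*R2. For independent uniform inputs and all sufficiently small $\mu$, with probability at least $1-e^{-\gamma/\mu}$, (15) holds throughout $T/\mu\le k\le e^{\gamma/\mu}$.*

*Whenever (15) holds, the proportion of $X$ which is misclassified is at least $1-\alpha-p^{-3/4}-Ce^{-cp}$. The constants $T,\gamma$ and the bounds on $\mu$ may depend on all the data, but not on $a_0\in\Lambda$.*

**Proof** Take $r$ from theorem 5.3, and put $R=p\sigma\ge2$ and $S=2\max(R,\sqrt p)$. By enlarging $C$ we make (14) vacuous unless $n/(p+R^2)$ exceeds a large constant. We may therefore assume that $S^2\le rN$ and $n\ge10l$. Let $\Lambda$ be the set of $a$ for which $w\in\Omega(r,S)$.

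Initially, $ns_i^2/R^2$ and $n|u^i|^2/R^2$ are chi-squared variables with $n-l$ and $l$ degrees of freedom. Thus
$$\tfrac34R\le s_i\le\tfrac32R$$
fails with probability at most $2e^{-cn}$, and
$$|u^i|\le r\min\Big(1,\frac{3R}{8\sqrt p}\Big)$$
fails with probability at most $C\exp(-cn/(p+R^2))$. If both hold for every $i$, then (9) holds. This proves (14).

By theorem 5.3, lemma 2.4 applies to (5) with $\Omega=\Omega(r,S)$ and $\Omega'=\Omega(r,2\sqrt p)$. Part 4 of lemma 5.1 then gives *R1* and *R2*. The bound on the error follows from *A1*. ∎

For fixed $p$, $m$ and $\sigma$, the probability of starting outside $\Lambda$ decays exponentially in $n$. Letting $p$ grow gives a lower bound on the amount of overparametrization needed.

**Corollary 5.5** *Take the pair in theorem 4.2, and either target in remark 5.1. There is $c'>0$ such that the following holds for all large $n$. Let*
$$p=\sqrt n,\qquad 2/p\le\sigma\le p^{-1/2},\qquad 0<\varepsilon\le1-\alpha,\qquad3\le m\le e^{c'\sqrt n}.$$
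*For each uniform covering and all sufficiently small $\mu$, with probability at least $1-e^{-c'\sqrt n}$ over $a_0$, the misclassified proportion exceeds $(1-\alpha)/2$ for all large $k$. The same holds with $\sigma=1$ if $\sqrt n$ is replaced throughout by $n^{1/3}$.*

**Proof** In both cases $n/(p+p^2\sigma^2)\ge p/2$. Take $c'<\min(c/4,1/5000)$ in theorem 5.4. ∎

In particular, with these initial estimates the scheme is not an approximate online learning algorithm in the sense of [3], since its limiting error does not vanish with $\mu$.

**Remark 5.2.** The constant $1-\alpha$ supplied by theorem 4.2 is small, and we have not tried to optimise it. However, the $j$-fold product $(Q^j,K^j)$ is again a convex repelling pair. It has $3j$ half spaces and volume ratio $\alpha^j$. For any $\eta\in(0,1/2)$, theorem 5.4 with large $p$ therefore gives a target with $O(\log(1/\eta))$ half spaces on which the misclassified proportion is at least $1-\eta$. ∎

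**Remark 5.3.** The relevant directions are not hard to detect. For $\Sigma=K\times B$ the positive examples have covariance $\operatorname{diag}(\Gamma,I)$. These directions are thus the leading principal components, with a spectral gap of at least $\delta$ in every dimension. Algorithm 3.1 responds to this signal by moving away from them. ∎

## 6 Assumptions of the Theory

### 6.1 The Number of Half Spaces

Under the hypotheses of theorem 5.3, $J_\varepsilon$ has a local minimum in $\Omega(r,S)$. Indeed its least value on this set cannot be attained on the boundary, where (6) moves inwards and lowers the cost. For two half spaces in a convex body there is no such minimum.

**Theorem 6.1** *Let $Q$ be convex and $m^*\le2$, and fix $\varepsilon$ satisfying A3. There are $r_1,p_1>0$, depending only on $Q$, $K$ and $\varepsilon$, such that if $r\le r_1$, $p\ge p_1$, and A1, A2 and (8) hold, then $J_\varepsilon$ has no local minimum in $\Omega(r,S)$.*

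**Proof** If $\bar\xi\ne0$, then (10) gives $\dot u^1/L_1=-\alpha\bar\xi+O(r+p^{-1/4})\ne0$, so there is no critical point.

Otherwise take $\theta$ from theorem 4.3. At a critical point, (11) gives $q_1=\alpha+O(r+p^{-1/2})$. The derivative of $\theta\cdot\dot u^1$ with respect to $u^1$, in the direction $\theta$, is
$$L_1\,\mathbb E_Q\mathbb E_1\Big[\big(\chi(H)-\mathbb I_{K'}+e^{w^1\cdot x-H}\chi'(H)\big)e^{u^1\cdot\xi}(\theta\cdot\xi)^2\Big].$$
Since $e^{w^1\cdot x-H}\le1$, the term containing $\chi'$ is $O(L_1\eta_1/\varepsilon)$ by (7). Treating the other terms as in lemma 5.2, we find that the derivative equals
$$L_1\Big(\alpha(1-\theta^\top\Gamma\theta)+O\big(r+p^{-1/2}/\varepsilon\big)\Big).$$
This is positive for small $r$ and large $p$. As (6) is a gradient descent equation, $J_\varepsilon$ has a negative second derivative in this direction. ∎

### 6.2 Fixed Offsets

The offsets in (1) are fixed, whereas some later uses of the same smoothing let them vary [6]. Theorem 5.4 does not cover that variant, but free offsets do not remove the local minima.

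Let $(Q,K)$ be repelling, and take $X=Q$, $\Sigma=K$ and $f=1-\sum_ie^{w^i\cdot\xi+\beta_i}$. The cost (3) is
$$\mathbb E_Q\big[G_\varepsilon(f)-(2\alpha-1)f\big]+2\alpha\sum_ie^{\beta_i}\big(\mathbb E_Ke^{w^i\cdot\xi}-\mathbb E_Qe^{w^i\cdot\xi}\big).$$
The first term is least when $f$ equals the constant $f_0$ for which $G_\varepsilon'(f_0)=2\alpha-1$. Under *A3*, $f_0<1$. By definition 4.1, the second term is nonnegative near $w=0$ and vanishes there. Hence every point with $w=0$ and $\sum_ie^{\beta_i}=1-f_0$ is a local minimum with a constant discriminant. This holds for every $m$, already in three dimensions.

## 7 Example—Two Half Planes in a Square

Theorem 6.1 excludes only one kind of local minimum. We now show that another kind occurs for two half planes in a square. By scaling, the size of the square is immaterial.

**Theorem 7.1** *Let $X=[-1,1]^2$, $m=2$, $p>\log2$ and $0<\alpha<1$. The vertical strip $\Sigma=\{|x_1|<\alpha\}$ equals $\Sigma(a^*)$ for some $a^*$. For this target, $J_0$ has a strict local minimum whose decision region is a horizontal strip. Consequently assumption C3 of* [3] *fails for all sufficiently small $\varepsilon$ and all true parameters sufficiently near $a^*$.*

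**Proof** Write $w^1=b+d$, $w^2=b-d$ and $e^p=2\cosh t_0$, with $t_0>0$. The target is given by $b=0$ and $d=(t_0/\alpha,0)$. Since $|f|-yf=2f_+-2\mathbb I_\Sigma f$, the cost $J_0$ is, up to an additive constant, a positive multiple of $\Phi_1+\Phi_2$, where
$$\Phi_1=\int_\Sigma e^{b\cdot x}\cosh(d\cdot x)\,dx,\qquad\Phi_2=\int_X\big(\cosh t_0-e^{b\cdot x}\cosh(d\cdot x)\big)_+dx.$$

Consider a point with $b=0$, $d_1=0$ and $d_2>t_0$. Its decision region is the strip $|x_2|<t_0/d_2$. The function $\Phi_1=\frac12\sum_i\int_\Sigma e^{w^i\cdot x}dx$ has a positive definite Hessian. By symmetry, its derivatives in $b$ and $d_1$ vanish at this point.

For nearby parameters and $|x_1|\le1$, the bracket in $\Phi_2$ is concave in $x_2$, positive at $0$ and negative at $\pm1$. We may therefore integrate over all real $x_2$. Substituting $t=d\cdot x$, and putting $\kappa=b_2/d_2$ and $\beta=b_1-\kappa d_1$, gives
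$$\Phi_2=\frac1{d_2}\int_{-1}^1\psi(\beta x_1,\kappa)\,dx_1,\qquad\psi(h,\kappa)=\int_{\mathbb R}\big(\cosh t_0-e^{h+\kappa t}\cosh t\big)_+dt.$$
The function $\psi$ is even in $\kappa$. It is smooth near $(0,0)$ because the zeros $\pm t_0$ of the bracket are simple. Its second derivatives $\psi_{hh}$ and $\psi_{\kappa\kappa}$ at $(0,0)$ are obtained by taking $\phi(t)=1$ and $\phi(t)=t$ in
$$\frac{2\phi(t_0)^2\cosh^2t_0}{\sinh t_0}-\int_{-t_0}^{t_0}\phi(t)^2\cosh t\,dt\ \ge\ \frac{2\phi(t_0)^2}{\sinh t_0}>0.$$
Thus
$$\Phi_2=\frac2{d_2}\Big(\psi(0,0)+\tfrac16\psi_{hh}\beta^2+\tfrac12\psi_{\kappa\kappa}\kappa^2\Big)+O(|b|^3).$$
Since $1/d_2$ is convex, $\Phi_2$ has a positive semi-definite Hessian at our point. Its derivatives in $b$ and $d_1$ also vanish there.

It remains to choose $d_2$. Put $\varphi(t)=t\cosh t-\sinh t$, which increases from $0$ to $\infty$ on $t\ge0$. On the line $b=0$, $d_1=0$,
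$$\Phi_1+\Phi_2=\frac{4\big(\alpha\sinh d_2+\varphi(t_0)\big)}{d_2},\qquad\frac{\partial(\Phi_1+\Phi_2)}{\partial d_2}=\frac{4\big(\alpha\varphi(d_2)-\varphi(t_0)\big)}{d_2^2}.$$
As $\alpha<1$, the derivative vanishes at some $d_2>t_0$. This is a critical point with positive definite Hessian.

Finally, take a small closed ball about this point on whose boundary $J_0$ exceeds its central value. As $\varepsilon\to0$ and the true parameter tends to $a^*$, the cost converges to $J_0$ uniformly on the ball, whether or not the label is smoothed. It therefore has a local minimum inside the ball, and no point of the ball is a true parameter. ∎

## 8 Conclusions

The convergence guarantee of [3] for generic initial estimates is conditional, and we have shown that it cannot be made unconditional for intersections of half spaces in convex sample spaces. Its assumption on local minima fails for two half planes in a square. With three half spaces, large sharpness and high dimension, most Gaussian initial estimates can be trapped, even when exponentially many half spaces are available.

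Several questions remain.

- Does the algorithm learn two half spaces in an isotropic convex body from a random initial estimate, with probability bounded away from zero? Theorem 6.1 removes only the obstruction found here.
- How large can $1-\alpha$ be for a convex repelling pair with three half spaces?
- Does failure with high probability persist when the offsets are free, or when $p$ is large compared with $n$?

## Appendix

We begin with some estimates for the tilted ball.

**Lemma A.1** *Let $N\ge400$ and $0\le s\le\sqrt N/10$, and let $\hat v$ be a unit vector. Give $z\in B$ the density proportional to $e^{s\hat v\cdot z}$, and put $L(s)=\mathbb E_Be^{s\hat v\cdot z}$. Write*
$$z=\zeta\hat v+\sqrt{1-\zeta^2/N}\;\omega,\qquad\omega\perp\hat v,$$
*and let $\bar\zeta=(\log L)'(s)$ be the mean of $\zeta$. Then the following hold.*

1. *The variables $\zeta$ and $\omega$ are independent, and $\mathbb P(|v\cdot\omega|>t)\le2e^{-t^2/(4|v|^2)}$ for every $v\ne0$.*
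2. *The variance of $\zeta$ is at most $2$, its density is at most $1$, and $\mathbb P(|\zeta-\bar\zeta|>t)\le2e^{-t^2/4}$.*
3. *We have $0\le\bar\zeta\le2s$. If $s\ge1$, then $|\bar\zeta/s-1|\le6s^2/N\le0.06$.*

**Proof** The ball $B$ has dimension $N-2$. Given $\zeta$, the vector $\omega$ is uniform in a ball of dimension $N-3$ and radius $\sqrt N$. This proves independence.

The density of $\zeta$ is proportional to $e^{s\zeta}(N-\zeta^2)^{(N-3)/2}$. Writing it as $e^{-V}$, we have
$$V''=\frac{(N-3)(N+\zeta^2)}{(N-\zeta^2)^2}\ge\frac12.$$
This holds for every real $s$, so lemma 2.2 gives $0\le(\log L)''\le2$ everywhere. The variance bound and $0\le\bar\zeta\le2s$ follow. So does $\mathbb Ee^{\lambda(\zeta-\bar\zeta)}\le e^{\lambda^2}$, which gives the tail bound. A coordinate of $\omega$ has density proportional to $(N-t^2)^{(N-4)/2}$, and the same argument proves part 1.

The mode $\zeta_0$ of $\zeta$ lies in $[0,2s]$, because $V'(0)=-s$ and $V''\ge1/2$. On $[\zeta_0-1,\zeta_0+1]$ we then have $|\zeta|\le\sqrt N/2$, so $V''\le3$. Therefore
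$$1\ge e^{-V(\zeta_0)}\int_{-1}^1\big(1-\tfrac32t^2\big)\,dt=e^{-V(\zeta_0)},$$
which bounds the density.

Finally, the derivative of $e^{s\zeta}(N-\zeta^2)^{(N-1)/2}$ integrates to zero, so $(N-1)\bar\zeta=s(N-\mathbb E\zeta^2)$. For $s\ge1$ it follows that
$$\Big|\frac{\bar\zeta}s-1\Big|=\frac{|1-\mathbb E\zeta^2|}{N-1}\le\frac{4s^2+1}{N-1}\le\frac{6s^2}N.\qquad∎$$

**Proof of lemma 5.1** By (8), $N\ge400p$. We apply lemma A.1 with $s=s_i$ and $\hat v=v^i/s_i$. Call an event *rare* if its probability is at most $Ce^{-cp}$. Since $s\ge1$, we have $\mathbb E_i(1+|\zeta|/s)^2\le C$. By the Cauchy–Schwarz inequality, a rare event contributes at most $Ce^{-cp}$ to $\eta_i$, and
$$\kappa_i\le\sqrt{2\operatorname{Var}_i\chi_0}\,/\,s. \tag{A.1}$$

*Part 3.* Outside a rare event, $\zeta\ge s/2$, and then $H_0\ge s\zeta\ge2p$. The bounds on $q_i$ and $\eta_i$ follow, and (A.1) gives the bound on $\kappa_i$.

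In the remaining parts, (9) implies that $s_j\le6\sqrt p$ for all $j$. Let $\mathcal E$ be the event that $|v^j\cdot\omega|\le p/4$ for all $j$. Its complement has probability at most $2me^{-p/2304}$, so by *A2* it is rare.

*Part 1.* Here $\bar\zeta\le\sqrt p/50$. Outside a rare event, $\mathcal E$ holds and $|\zeta|\le\sqrt p/36$. Then
$$H_0\le p/6+p/4+\log m\le p/2.$$
The three bounds follow as before.

*Part 4.* The argument for part 1 also applies with $s=0$ and any $\hat v$, that is, to the uniform distribution on $B$. Outside a rare event $H\le H_0+1<p$, which means that $f_p>0$.

*Part 2.* The bound on $\kappa_i$ is immediate from (A.1). Outside a rare event, $\mathcal E$ holds and $|\zeta|\le4\sqrt p$. Fix $\omega$ satisfying $\mathcal E$, and regard $h_j=v^j\cdot z$ and $H_0$ as functions of $\zeta$ on this interval. There $\beta=\sqrt{1-\zeta^2/N}\ge0.97$, and differentiation gives
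$$\zeta h_j'=h_j-\frac{v^j\cdot\omega}\beta.$$
The weights $\lambda_j=e^{h_j-H_0}$ sum to one, and
$$\sum_j\lambda_jh_j=H_0+\sum_j\lambda_j\log\lambda_j\ge H_0-\log m.$$
Since $H_0'=\sum_j\lambda_jh_j'$, we obtain
$$\zeta H_0'\ge H_0-\log m-\frac p{4\beta}\ge H_0-\frac p3.$$
Thus wherever $H_0\ge p/2$, it increases with $|\zeta|$ at rate at least $\sqrt p/24$. On each side of zero, the set where $H_0\ge p/2$ is therefore an interval (possibly empty) on which $H_0$ can be used as the variable of integration. Hence
$$\int_{-4\sqrt p}^{4\sqrt p}e^{-|H_0-p|}\,d\zeta\le8\sqrt p\,e^{-p/2}+\frac{96}{\sqrt p}.$$
The density of $\zeta$ is at most $1$, and $1+|\zeta|/s\le401$ on this interval. Averaging over $\omega$ gives $\eta_i\le Cp^{-1/2}$. ∎

**Proof of lemma 2.4** Constants in this proof depend on $\Theta$, $\Omega$, $\Omega'$ and $T$. Write $F(w)=\mathbb E_X\Theta(w,x)$. The points reached from $\Omega$ at times in $[T,4T]$ form a compact subset of the interior of $\Omega'$. Let $\lambda\in(0,1)$ be less than its distance from the complement of $\Omega'$. Take $\nu\le T$ and $M=\lceil T/\nu\rceil$, so that $2M\nu\le4T$.

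Suppose $w_j\in\Omega$, and let $\bar w(t)$ solve the averaged equation with $\bar w(0)=w_j$. Put
$$D_j=\max_{h\le2M}\Big|\nu\sum_{i<h}\big(\Theta(\bar w(i\nu),x_{j+i})-F(\bar w(i\nu))\big)\Big|.$$
The discrete Gronwall inequality, applied in the unit neighbourhood of $\Omega$, gives
$$|w_{j+h}-\bar w(h\nu)|\le C_1(D_j+\nu)\qquad(h\le2M),$$
provided that the right side is at most $1$. So if $D_j$ and $\nu$ are both at most $\lambda/(2C_1)$, then $w_{j+h}\in\Omega'$ for $M\le h\le2M$. We apply this successively with $j=0,M,2M,\dots$, and need only bound $D_j$.

For a uniform covering, the averages of $\Theta(w,x_k)$ over long windows converge to $F(w)$ uniformly in the position of the window. By compactness and the Lipschitz bound, the convergence is also uniform in $w\in\Omega$. Cut the sum defining $D_j$ into windows of a fixed large length. On each, $\bar w$ changes by $O(\nu)$, and the incomplete last window contributes $O(\nu)$. It follows that $D_j\to0$ as $\nu\to0$, uniformly in $j$ and $w_j$. This proves part 1.

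For independent inputs, given $w_j$, the summands are independent, bounded and have mean zero. By Hoeffding's inequality, $D_j$ exceeds $\lambda/(2C_1)$ with probability at most $CMe^{-c/\nu}$. Summing over at most $e^{\gamma/\nu}$ values of $j$, with $\gamma=c/3$, proves part 2. ∎
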